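\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\cN{\mathcal N}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cH{\mathcal H}
\def\cF{\mathcal F}
\def\eps{\epsilon}
\def\he{\hat\epsilon}
\def\be{\bar\epsilon}
\def\hg{\hat\gamma}
\def\one{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Self-Annealing of the Batch Sequential Quadratic Hamiltonian Method for Training ReLU Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
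The batch sequential quadratic Hamiltonian (bSQH) algorithm of Hofmann and Borz\`i is analysed with a fixed mini-batch size, $L^0$-based regularization and continuously distributed inputs, for networks of any depth with ReLU activations and max-pooling. It is shown that the kinks of the network make the algorithm converge. They cause a step of size $\gamma$ to be rejected with probability of order $\gamma$, so that the line search itself generates step sizes $k^{-1+o(1)}$.

For bounded runs with nondegenerate accumulation points, this yields almost sure convergence to stationarity without interpolation, a step-size schedule or growing batches. Versions that assume nothing about the run are proved near local minimizers and, globally, for networks with noisy activations. Under a Polyak--\L{}ojasiewicz inequality, a long enough moving average of the augmentation parameter gives excess risk $k^{-1+o(1)}$. For smooth networks, the same algorithm almost surely fails to converge to any nontrivial limit.
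\end{abstract}

\section{Introduction}

The training of a neural network is a discrete-time optimal control problem, and this has led to learning algorithms based on the Pontryagin maximum principle \cite{LCTE,LH}. They alternate forward and backward sweeps with the maximization of a Hamilton--Pontryagin (HP) function. The sequential quadratic Hamiltonian method \cite{BB} stabilizes this maximization by a quadratic term, whose weight $\eps$ is raised until the cost decreases.

Hofmann and Borz\`i \cite{HB} extended this method to convolutional neural networks (CNNs) with an $L^0$ penalty. Their bSQH algorithm tests for decrease on the current mini-batch only, and predicts $\eps$ by a moving average. Their convergence theorem requires smooth layers and a locally Lipschitz regularizer. It also assumes that the full-batch augmented HP function is maximized asymptotically. Three questions are left to numerical experiments: whether this assumption holds with a fixed mini-batch size, whether ReLU and max-pooling can be admitted, and why the moving average is effective.

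The literature on line searches suggests negative answers to the first two questions. Backtracking on the sampled loss is known to converge when the model interpolates the data \cite{V19}. Otherwise one expects to reach only a neighbourhood of a solution, and a search that is restarted at each iteration remains biased even when multiplied by a decreasing schedule \cite{V22}. For line searches and the related Polyak steps, convergence has been restored by prescribed or AdaGrad-type damping factors \cite{OLL,JS} or by increasingly accurate sampling \cite{PS}; see \cite{ZSG} for a recent analysis with momentum. Nonsmoothness causes the opposite difficulty. Adaptive steps may collapse at a kink, and the iterates may stall at a nonstationary point \cite{AO,OLL}. The standard convergence theory for nonsmooth networks \cite{DDKL,BLP} therefore prescribes vanishing step sizes in the manner of Robbins and Monro \cite{RM}.

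In this work we show that, when the inputs have a density, these two defects cancel. A step of size $\gamma\approx1/\eps$ carries a sample across a kink with probability of order $\gamma$, and a positive fraction of these crossings turns descent into ascent. The algorithm therefore keeps the step size $\gamma$ for about $1/\gamma$ iterations before reducing it by a constant factor. This is the Robbins--Monro rate $\gamma_k\approx1/k$. The idea of reducing steps only at observed events goes back to Kesten \cite{Kesten}, who prescribes the sequence of reduced values. Here the decay rate is produced by the network. To our knowledge, this is the first proof that backtracking on the sampled loss converges with a fixed batch size and persistent noise, and without added damping.

In Section \ref{s2} we state the learning problem and the algorithm, and in Section \ref{s3} our assumptions. Section \ref{s4} bounds the probability of rejection from both sides. Section \ref{s5} contains the main result, Theorem \ref{main}. It states that $\eps_k=k^{1+o(1)}$, that only $\Theta(\log k)$ trial steps are discarded in $k$ iterations, that the sparsity pattern freezes, and that the gradient with respect to the remaining weights tends to zero. For regression, this holds for every batch size $M\ge2$ and all hyperparameters. For classification, we verify the hypotheses for sufficiently large fixed $M$ and initial $\eps$. Like the results in \cite{DDKL,BLP}, the theorem concerns bounded runs. Unlike them, it needs nondegenerate accumulation points. We then remove both assumptions on the run in two settings. In Section \ref{s6} we prove a rate of convergence that explains the role of the moving average. In Section \ref{s7} we prove that convergence is lost for smooth activations, however closely they approximate ReLU.

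\section{The supervised learning problem and the bSQH scheme}\label{s2}

We consider networks $\cN(u,x)\in\R^m$ with parameters $u\in\R^d$ and inputs $x\in\cX\subset\R^n$. Starting from the entries of $x$, the network computes finitely many scalar units in a fixed order. Each unit is either an affine function of earlier units, with coefficients that are affine in $u$, or the maximum of two earlier units. Each output has its own trainable bias. This covers convolutional and fully connected layers, skip connections, ReLU, leaky ReLU, and average and max-pooling. In the backward sweep, a tied maximum selects its first argument.

In \emph{regression}, $\cY=\R^m$ and $\phi(y,o)=\frac12\|o-y\|^2$. In \emph{classification}, $m\ge2$, $\cY=\{e_1,\dots,e_m\}$ and $\phi(y,o)=\log\sum_i e^{o_i}-\ip yo$. For a batch $B=(x^s,y^s)_{s=1}^M$ of independent samples, let
\[
f_B(u)=\frac1M\sum_{s=1}^M\phi(y^s,\cN(u,x^s))+\frac\lambda2\|u\|^2,\qquad J_B(u)=f_B(u)+\beta\|u\|_0 ,
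\]
where $\lambda,\beta\ge0$ and $\|u\|_0$ is the number of nonzero entries. In the notation of \cite{HB}, $\lambda=\rho\alpha$ and $\beta=\rho(1-\alpha)$. With $F=\E f_B$, the learning problem is to minimize $J=F+\beta\|\cdot\|_0$.

Let $G=G(u,B)$ be the gradient of $f_B$ returned by the two sweeps. In the control-affine formulation of \cite[Section 6]{HB}, the augmented HP functions of the layers sum, up to a term independent of $w$, to
\begin{equation}\label{HP}
\cH^B_\eps(w;u)=-\ip G{w-u}-\frac{\eps+\lambda}2\|w-u\|^2-\beta\|w\|_0 .
\end{equation}
This function is maximized by the \emph{trial point}
\begin{equation}\label{trial}
w=\mathcal T_{\beta\gamma}(u-\gamma G),\qquad \gamma=\frac1{\eps+\lambda},
\end{equation}
where $\mathcal T_{\beta\gamma}$ sets to zero all entries of modulus at most $\sqrt{2\beta\gamma}$.

\medskip\noindent\textbf{Algorithm (bSQH).} Choose $u_0\in\R^d$, $\he_0>0$, $\mu>1$, $\eta>0$ and an integer $\omega\ge0$. For $k=0,1,\dots$:
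\begin{enumerate}
\item Draw a new batch $B_k$ and compute $G(u_k,B_k)$.
\item Let $j_k$ be the least $j\ge0$ for which the trial point with $\eps=\mu^j\he_k$ satisfies
\begin{equation}\label{test}
J_{B_k}(w)-J_{B_k}(u_k)\le-\eta\|w-u_k\|^2 .
\end{equation}
Set $\eps_k=\mu^{j_k}\he_k$ and $u_{k+1}=w$.
\item If $j_k=0$, set $\he_{k+1}=\he_k$. Otherwise let $\he_{k+1}$ be the mean of the $\eps_i$ with $\max\{0,k-\omega\}\le i\le k$.
\end{enumerate}

This is Algorithm 1 of \cite{HB} with the moving-average rule and $\zeta=1$, the choice made in all mini-batch experiments there. The only difference is that we sample from the data distribution instead of a finite training set. We write $\gamma_k=1/(\eps_k+\lambda)$ and $\hg_k=1/(\he_k+\lambda)$.

\section{Preliminaries and Assumptions}\label{s3}

We denote by $C$ and $c$ positive constants that may depend on the problem, on $M,\mu,\eta,\omega$ and on the compact set under consideration, but not on $k$, $u_0$ or $\he_0$. Landau symbols in $k$ refer to a single run and may hide random constants. We assume the following.
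\begin{enumerate}
\item[\textbf{A1}] The set $\cX$ is bounded and open. The samples have a positive, lower semicontinuous density $p$ on $\cX\times\cY$, where a finite $\cY$ carries the counting measure.
\item[\textbf{A2}] It holds that $\sup_{x\in\cX}\int_{\cY}(1+\|y\|)^4p(x,y)\,dy<\infty$.
\end{enumerate}
For example, a finite dataset satisfies both after augmentation with arbitrarily small uniform pixel noise and label noise (Gaussian noise or random relabelling).

Let $Y=1+\max_s\|y^s\|$, and let $Y_k$ be its value for $B_k$. By A2 and independence,
\begin{equation}\label{mom}
\E\big[Y^4\one_{\{x^s\in A\}}\big]\le C\operatorname{vol}(A)\qquad\text{for measurable }A\subset\cX .
\end{equation}

A \emph{state} is a pair $z=(S,u)$ with $S\subset\{1,\dots,d\}$ and $u\in\R^S$, the space of vectors that vanish outside $S$. The state space is the disjoint union of these spaces. If $\beta>0$, the state of the algorithm is $z_k=(S_k,u_k)$, where $S_k$ is the support of $u_k$. If $\beta=0$, we always take $S=\{1,\dots,d\}$. We put $J(z)=F(u)+\beta|S|$, write $\nabla F(z)$ for the gradient of $F|_{\R^S}$ at $u$, and write $G_S$ for the projection of $G$ onto $\R^S$. The state $z$ is \emph{stationary} if $\nabla F(z)=0$.

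A \emph{pattern} $\pi$ selects one argument of every maximum. Freezing it gives a network $\cN^\pi$ that is polynomial in $u$ and affine in $x$. The same holds for the difference $q(u,x)$ of the two arguments of any maximum in $\cN^\pi$. We call these finitely many $q$ the \emph{switching functions}. Their signs determine the pattern $\pi(u,x)$ that the network uses. Let $Q_S$ be the set of switching functions that do not vanish identically on $\R^S\times\R^n$. On bounded sets of parameters, $\|G\|$, the Lipschitz constant of $f_B$ and the Hessians of $f_B$ with frozen patterns are at most $CY$.

\begin{definition}
A state $(S,u)$ is \emph{regular} if $q(u,\cdot)\not\equiv0$ for all $q\in Q_S$.

A point $x^1\in\cX$ is a \emph{kink} of $(S,u)$ if there are $q\in Q_S$ and patterns $\pi^\pm$ such that
\begin{itemize}
\item $q(u,x^1)=0$ and $\nabla_xq(u,x^1)\ne0$;
\item $\pi(v,x)=\pi^\pm$ for all $(v,x)\in\R^S\times\cX$ near $(u,x^1)$ with $\pm q(v,x)>0$;
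\item the Jacobians $A^\pm$ of $\cN^{\pi^\pm}(\cdot,x^1)|_{\R^S}$ at $u$ differ.
\end{itemize}
\end{definition}

In each $\R^S$, the regular states form the complement of a proper algebraic subset. At a kink, continuity of $\cN$ implies that $\cN^{\pi^+}$ and $\cN^{\pi^-}$ agree locally on the smooth hypersurface $\{q=0\}$. Hence
\begin{equation}\label{jump}
A^+-A^-=\theta\nu^T,\qquad \theta\in\R^m\setminus\{0\},
\end{equation}
where $\nu\neq0$ is the gradient of $q(\cdot,x^1)|_{\R^S}$ at $u$. We call an input $x$ \emph{generic} if $q(u,x)\ne0$ for all $q\in Q_S$. For a regular state, the other inputs lie in finitely many hyperplanes.

\begin{definition}
A batch is \emph{reversing} for $(S,u)$ if $x^1$ is a kink, $x^2,\dots,x^M$ are generic, and
\begin{equation}\label{rev}
\ip{G^+}{G^-}<0,\qquad \ip{\theta}{\nabla_o\phi(y^1,\cN(u,x^1))}>0 .
\end{equation}
Here $G^\pm$ is the value of $G_S$ obtained with the pattern $\pi^\pm$ for the first sample. A state is \emph{admissible} if it is regular and either is not stationary or has a reversing batch.
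\end{definition}

The second inequality in \eqref{rev} says that the kink of the batch loss is convex. Proposition \ref{exist} provides reversing batches.

Let $\cF_k$ be generated by $B_0,\dots,B_{k-1}$, and let $\E_k$ and $\Pb_k$ denote conditioning on $\cF_k$. We use three classical facts, each valid almost surely; see \cite{RS} and \cite[Chapter 12]{W}.
\begin{enumerate}
\item[\textbf{P1}] Let $X_k,a_k,b_k\ge0$ be adapted, with $\E_kX_{k+1}\le X_k-a_k+b_k$. On $\{\sum b_k<\infty\}$, the sequence $X_k$ converges and $\sum a_k<\infty$.
\item[\textbf{P2}] Events $A_k\in\cF_{k+1}$ occur infinitely often if and only if $\sum\Pb_k(A_k)=\infty$.
\item[\textbf{P3}] Let $v_k$ be the sum of the first $k$ conditional variances of a square-integrable martingale. The martingale converges on $\{v_\infty<\infty\}$ and is $o(v_k)$ on $\{v_\infty=\infty\}$.
\end{enumerate}

\section{The probability of rejecting a trial step}\label{s4}

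We begin by showing that the risk is smooth at regular states, although the sampled losses are not. For shallow networks, compare \cite{EJRW}.

\begin{lemma}\label{slab}
Let $K$ be a compact set of regular states. For $z=(S,u)\in K$ and $r>0$, let $X(z,r)$ be the set of $x\in\cX$ for which $\pi(\cdot,x)$ is not constant on the closed ball of radius $r$ around $u$ in $\R^S$. Then $\operatorname{vol}X(z,r)\le Cr$. Moreover, on the set of regular states, $\nabla F$ exists, equals $\E G_S$ and is locally Lipschitz.
\end{lemma}
\begin{proof}
Since $\cX$ is bounded, it suffices to consider small $r$. If $x\in X(z,r)$, then $q(\cdot,x)$ has a zero in the ball for some $q\in Q_S$, so $|q(u,x)|\le Cr$. Write $q(u,x)=\ip ax+b$. By regularity and compactness, $\|a\|+|b|\ge c$. Thus either $\|a\|\ge c'$, and the inequality confines $x$ to a slab of width at most $Cr$, or $|q(u,\cdot)|\ge c'$ on $\cX$, and it has no solution. This proves the volume bound.

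It follows that $f_B|_{\R^S}$ is almost surely smooth near $u$, and dominated convergence gives $\nabla F(z)=\E G_S$. For $v\in\R^S$ with $\|v-u\|=r\le1$,
\[
\|G_S(v,B)-G_S(u,B)\|\le CYr+CY\sum_s\one_{\{x^s\in X(z,r)\}} .
\]
By \eqref{mom}, the expectation of the right-hand side is at most $Cr$.
\end{proof}

The admissible states form an open set. Indeed, $\nabla F$ is continuous, and a reversing batch persists under a small change of $u$ if $x^1$ is moved along with the hyperplane $\{q(u,\cdot)=0\}$.

The next lemma separates the effect of the $L^0$ term. As in the deterministic theory of hard thresholding \cite{BD}, it uses that the threshold is large compared with the step.

\begin{lemma}\label{prune}
Let $K$ be a compact set of states. There is $c_0\in(0,1]$ such that, if the algorithm is in a state $z=(S,u)\in K$ and $\gamma Y^2\le c_0$, then the trial point satisfies $w\in\R^S$ and $\|w-u\|\le C\sqrt\gamma$. Moreover, one of the following holds.
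\begin{enumerate}
\item[(a)] The trial is \emph{plain}: its state is $(S,u-\gamma G_S)$.
\item[(b)] The trial is \emph{pruning}: $\beta>0$, the support of $w$ is a proper subset of $S$, the test \eqref{test} is passed, and $J(w)\le J(z)-\beta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\gamma\|G\|\le C\sqrt{c_0\gamma}$, and thresholding moves a vector by at most $\sqrt{2d\beta\gamma}$. This gives the bound on $\|w-u\|$ and settles the case $\beta=0$. If $\beta>0$ and $c_0$ is small, then $\gamma\|G\|\le\sqrt{2\beta\gamma}$, so $w\in\R^S$. If no entry in $S$ is removed, (a) holds. Otherwise the penalty drops by at least $\beta$. Each of $|f_B(w)-f_B(u)|$, $|F(w)-F(u)|$ and $\eta\|w-u\|^2$ is at most $CY\sqrt\gamma\le C\sqrt{c_0}$. For small $c_0$, this gives (b).
\end{proof}

For $z=(S,u)$, let $\varrho(z,\gamma)$ be the probability that
\begin{equation}\label{fail}
f_B(u-\gamma G_S)-f_B(u)>-\eta\gamma^2\|G_S\|^2 .
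\end{equation}
A plain trial is rejected exactly when \eqref{fail} holds. The following two-sided estimate is the basis of our analysis.

\begin{proposition}\label{reject}
\begin{enumerate}
\item[(a)] On a compact set of regular states, $\varrho(z,\gamma)\le C\gamma$.
\item[(b)] Suppose that a regular state has a reversing batch. Then there are $c,\gamma^*>0$ such that, at all nearby states and for all $\gamma\le\gamma^*$, the following event has probability at least $c\gamma$: $Y\le1/c$, and \eqref{fail} holds for every step size in $[\gamma,\gamma^*]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\|G\|\le C_1Y$. Suppose that $\gamma Y\le c$ and that no $x^s$ lies in $X(z,C_1\gamma Y)$. Then the patterns are constant along the step, so the left-hand side of \eqref{fail} is at most $-\gamma(1-C\gamma Y)\|G_S\|^2$. For small $c$, this excludes \eqref{fail}. Now $\Pb(\gamma Y>c)\le C\gamma$. By \eqref{mom} and Lemma \ref{slab},
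\[
\Pb\big(x^s\in X(z,C_1\gamma Y)\big)\le\sum_{i\ge0}\Pb\big(x^s\in X(z,C_1\gamma2^{i+1}),\ Y\ge2^i\big)\le C\gamma\sum_{i\ge0}2^{-3i}.
\]

(b) Let $B^0$ be reversing for $(S,u)$. By \eqref{jump} and \eqref{rev}, $G^+-G^-$ is a positive multiple of $\nu$. Since $\ip{G^+-G^-}{G^+}>0$, we obtain $\ip\nu{G^+}>0$.

For $B$ near $B^0$, let $f_B^\pm$ be the smooth functions on $\R^S$ obtained by freezing the pattern $\pi^\pm$ for the first sample and the locally constant patterns for the others. Let $v$ be near $u$ with $q(v,x^1)>0$. Then $G_S(v,B)=\nabla f_B^+(v)$ is close to $G^+$. Put $v_t=v-tG_S(v,B)$. By continuity, there are $a\in(0,1]$ and $\gamma^*>0$ such that, for all such $(v,B)$ and $0\le t\le\gamma^*$,
\[
\frac d{dt}q(v_t,x^1)\le-a,\qquad\frac d{dt}f_B^-(v_t)\ge a,\qquad\frac d{dt}f_B^+(v_t)\ge-\frac1a .
\]
Suppose that $0<q(v,x^1)<a^3\gamma/2$. Then $q(v_t,x^1)$ changes sign at a time $t_0<a^2\gamma/2$, and $f_B$ equals $f_B^+$ before $t_0$ and $f_B^-$ afterwards. For $t\in[\gamma,\gamma^*]$ it follows that
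\[
f_B(v_t)-f_B(v)\ge-t_0/a+a(t-t_0)>0 .
\]
Since $\nabla_xq\ne0$, the required $x^1$ fill a set of volume at least $c\gamma$, provided that $v$ is close enough to $u$. The labels and the other inputs range over fixed bounded neighbourhoods, and by A1 the density is bounded below near $B^0$. This proves the claim.
\end{proof}

We now show that a kink gives rise to a reversing batch. The idea is to let the other samples cancel the part of the gradient that does not jump.

\begin{proposition}\label{exist}
Let $z=(S,u)$ be a regular state with a kink $x^1$.
\begin{enumerate}
\item[(a)] In regression, $z$ has a reversing batch for every $M\ge2$.
\item[(b)] In classification, suppose that $z$ is stationary, that the entries of $\theta$ are not all equal, and that no difference of two outputs of $\cN(u,\cdot)$ is constant on a nonempty open subset of $\cX$. Then $z$ has a reversing batch for all sufficiently large $M$.
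\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $a^\pm=(A^\pm)^T\theta$, so that $a^+-a^-=\|\theta\|^2\nu\ne0$. The two numbers $\ip{a^\pm}{a^+-a^-}$ differ. Exchanging the sides if necessary, we may therefore assume that $\ip{a^+}{a^+-a^-}\ne0$. For small $|t|$ and a suitable sign of $t$,
\[
\ip{ta^+}{a^--a^++ta^+}<0 .
\]
Take a generic $x^2$ near $x^1$ on the side $q>0$. Choose the labels so that the residuals $\cN(u,x^s)-y^s$ equal $R\theta$ for $s=1$ and $-(1-t)R\theta$ for $s=2$. Fix the remaining samples, with generic inputs. As $x^2\to x^1$ and $R\to\infty$,
\[
\frac MRG^+\to ta^+,\qquad\frac MRG^-\to a^--a^++ta^+ .
\]
This gives the first inequality in \eqref{rev}. The second reads $R\|\theta\|^2>0$.

(b) Let $P(x)$ be the softmax of $\cN(u,x)$, and let $A(x)$ be the Jacobian of the network along $\R^S$. For generic $x$, the gradient of one sample is
\[
g(x,y)=\lambda u+A(x)^T(P(x)-y).
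\]
Let $\Gamma$ be the bounded set of these vectors, $V$ its span, and $\Gamma_N$ the set of sums of $N$ of its elements. Choose $y^1=e_i$ with $\theta_i$ minimal. Then the second inequality in \eqref{rev} holds, and the one-sided gradients $g^\pm\in V$ of the first sample differ. It suffices to show that $h=-(g^++g^-)/2$ lies in $\Gamma_{M-1}$, since we can then arrange $G^+=-G^-\ne0$.

First, the partial derivatives of $g$ with respect to $x$ span $V$. To see this, let $v\in V$ be orthogonal to all of them. Then $c_i=\ip{A(x)v}{P(x)-e_i}$ is locally constant on the generic inputs, and $\sum_ic_iP_i(x)=0$. Locally, the outputs are affine in $x$ with pairwise distinct slopes, so their exponentials are linearly independent. Hence all $c_i$ vanish and $\ip vg$ is constant. As $\E g=0$, we get $v\perp V$, so $v=0$. By the submersion theorem, some $\Gamma_{N_0}$ therefore contains a ball in $V$, with centre $h_0$ and radius $\delta>0$, say.

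Second, $0$ is an interior point of $\operatorname{conv}\Gamma$ relative to $V$. Indeed, a linear functional that is nonnegative on $\Gamma$ has mean zero, and so it vanishes on $\Gamma$ by A1 and continuity.

Now let $l=\lfloor M^{2/3}\rfloor$ and $N=M-1-lN_0$. For large $M$, we have $(h-lh_0)/N\in\operatorname{conv}\Gamma$. A sum of $N$ independent elements of $\Gamma$ with this mean has variance at most $CN$. Thus some $h'\in\Gamma_N$ satisfies $\|h-lh_0-h'\|\le C\sqrt N<l\delta$. Hence $h-h'\in\Gamma_{lN_0}$, and $h\in\Gamma_{M-1}$.
\end{proof}

\section{Convergence of the bSQH scheme}\label{s5}

The moving average need not be monotone. The following lemma compares it with the running maximum $\be_k=\max\{\he_0,\eps_0,\dots,\eps_{k-1}\}$.

\begin{lemma}\label{avg}
For all $k$, it holds that $\max\{\he_0,\be_k/(\omega+1)\}\le\he_k\le\be_k$.
\end{lemma}
\begin{proof}
The bounds $\he_0\le\he_k\le\be_k$ follow by induction. Fix $i$. We show by induction on $k\ge i$ that $\he_{k+1}\ge\eps_i/(\omega+1)$. If $j_k=0$, then $\he_{k+1}=\he_k=\eps_k$, and the claim follows. Otherwise, the averaging window either contains $\eps_i$ or consists of values $\eps_l\ge\he_l$ with $i<l\le k$. In both cases the mean is at least $\eps_i/(\omega+1)$.
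\end{proof}

In particular, $c/\be_k\le\hg_k\le C/\be_k$ whenever $\he_k\ge1$.

Let $K$ be a compact set of admissible states, and let $G_k=G_{S_k}(u_k,B_k)$. With $c_0$ from Lemma \ref{prune}, let $D_k=\{\hg_kY_k^2>c_0\}$. Let $\Pi_k$ be the event that $D_k$ does not occur and the accepted trial is pruning. We introduce the truncated cost and the Lyapunov function
\[
\tilde J_k=\min\Big\{J(z_k),\,1+\max_KJ\Big\},\qquad V_k=\frac{1+\tilde J_k}{\be_k}.
\]
Away from stationary states, descent reduces the numerator of $V_k$. Near them, rejections increase the denominator.

\begin{lemma}\label{step}
There is $\eps_K\ge1$ such that the following hold whenever $z_k\in K$ and $\he_k\ge\eps_K$:
\begin{gather}
\Pb_k(j_k>i)\le C\mu^{-i}\hg_k\quad(i\ge0),\qquad\Pb_k(D_k)\le C\hg_k^2,\label{tail}\\
\big\|\E_k[\gamma_kG_k]-\hg_k\nabla F(z_k)\big\|\le C\hg_k^{3/2},\label{bias}\\
\tilde J_{k+1}\le\tilde J_k-\gamma_k\ip{\nabla F(z_k)}{G_k}-\tfrac\beta4\one_{\Pi_k}+C\hg_k^2Y_k^4,\label{desc}\\
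\E_kV_{k+1}\le(1-c\hg_k)V_k .\label{lyap}
\end{gather}
\end{lemma}
\begin{proof}
Trial number $i$ has step size $\gamma^{(i)}\le\mu^{-i}/\he_k$. By Markov's inequality, $\Pb(\gamma Y^2>c_0)\le C\gamma^2$. Hence Lemma \ref{prune} gives
\begin{equation}\label{tail2}
\Pb_k(j_k>i)\le\varrho(z_k,\gamma^{(i)})+C(\gamma^{(i)})^2 .
\end{equation}
Proposition \ref{reject}(a) now yields \eqref{tail}. In particular, the line search ends almost surely. Since $\E_kG_k=\nabla F(z_k)$ and $|\gamma_k-\hg_k|\le\hg_k\one_{\{j_k\ge1\}}$, the Cauchy--Schwarz inequality gives \eqref{bias}. By Young's inequality, for each $\delta\in(0,1)$,
\begin{equation}\label{drift}
\E_k\big[\gamma_k\ip{\nabla F(z_k)}{G_k}\big]\ge(1-\delta)\hg_k\|\nabla F(z_k)\|^2-C_\delta\hg_k^2 .
\end{equation}

We prove \eqref{desc} in three cases. On $D_k$ we have $1+\hg_kY_k\le C\hg_k^2Y_k^4$, and the claim follows because $\tilde J$ is bounded. On $\Pi_k$ it follows from Lemma \ref{prune}(b), since $\gamma_k|\ip{\nabla F(z_k)}{G_k}|\le C\hg_k^{1/2}\le\beta/4$ for large $\eps_K$. In the remaining case, the step is plain and has length at most $C\hg_k^{1/2}$. The claim then follows from the Lipschitz continuity of $\nabla F$ near $K$.

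For \eqref{lyap}, note that $\be_kV_{k+1}\le1+\tilde J_{k+1}-\frac12\one_{\{\eps_k>2\be_k\}}$. By \eqref{desc} and \eqref{drift},
\[
\be_k(\E_kV_{k+1}-V_k)\le-\Big[\tfrac12\hg_k\|\nabla F(z_k)\|^2+\tfrac\beta4\Pb_k(\Pi_k)+\tfrac12\Pb_k(\eps_k>2\be_k)\Big]+C\hg_k^2 .
\]
We claim that the bracket is at least $c\hg_k$. Cover $K$ by finitely many neighbourhoods, on each of which either $\|\nabla F\|\ge c$ or Proposition \ref{reject}(b) applies. The claim is clear on those of the first kind. On the others, apply the proposition with $\gamma=1/(2\be_k+\lambda)$, which lies in $[c\hg_k,\hg_k]$. For large $\eps_K$, we have $\hg_k\le\gamma^*$, and the event provided by the proposition is disjoint from $D_k$. On this event, every plain trial with $\eps\le2\be_k$ is rejected. Thus $\Pi_k$ occurs or $\eps_k>2\be_k$, and the former is impossible if $\beta=0$. This proves the claim.

For large $\eps_K$, the term $C\hg_k^2$ is absorbed. Since $\be_kV_k\le C$, we obtain \eqref{lyap}.
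\end{proof}

Let $\Omega_K$ be the event that the run is infinite and that $z_k\in K$ and $\he_k\ge\eps_K$ for all large $k$. The last condition is automatic if $\he_0\ge\eps_K$. We write $\cH_\eps=\E\cH_\eps^B$ for the augmented HP function of the full problem.

\begin{theorem}\label{main}
Let A1--A2 hold, and let $K$ be a compact set of admissible states. Almost surely on $\Omega_K$, the following hold.
\begin{enumerate}
\item[(i)] We have $k/\log k=O(\eps_k)$ and $\eps_k=O(k\log^2k)$. Both $\sum_{i<k}\gamma_i$ and the number $\sum_{i<k}j_i$ of rejected trials are $\Theta(\log k)$.
\item[(ii)] The set $S_k$ is eventually constant, $J(u_k)$ converges, and $\nabla F(z_k)\to0$.
\item[(iii)] We have $\max_w\cH_{\eps_k}(w;u_k)-\cH_{\eps_k}(u_{k+1};u_k)\to0$. Every accumulation point $\bar u$ maximizes $\cH_\eps(\cdot\,;\bar u)$ for all sufficiently large $\eps$.
\end{enumerate}
\end{theorem}
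\begin{proof}
Fix $k_0\ge2$, and let $\tau$ be the first $k\ge k_0$ with $z_k\notin K$ or $\he_k<\eps_K$. By countability, it suffices to argue on $\{\tau=\infty\}$. We condition on $\cF_{k_0}$, stop all processes at $\tau$, and put $T_k=\sum_{k_0\le i<k}\hg_i$.

\emph{The steps become small.} By \eqref{lyap}, $V_ke^{cT_k}$ is a nonnegative supermartingale, so it is bounded along almost every run. Since $\hg_k\le\min\{1,CV_k\}$,
\[
e^{cT_{k+1}}-e^{cT_k}\le C\hg_ke^{cT_k}=O(1).
\]
Hence $T_k=O(\log k)$. Lemma \ref{avg} gives $(k-k_0)\hg_k\le CT_k$, and therefore
\begin{equation}\label{small}
\hg_k=O(\log k/k).
\end{equation}
This proves the lower bound on $\eps_k\ge\he_k$.

\emph{The steps do not collapse.} By \eqref{tail}, $\E_kj_k\le\E_kj_k^2\le C\hg_k$. Thus P3 gives $\sum_{i<k}j_i=O(1+T_k)$. On the other hand, $\be_{k+1}\le\mu^{j_k}\be_k$ and \eqref{small} imply
\[
\sum_{i<k}j_i\ge(1-o(1))\frac{\log k}{\log\mu}.
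\]
So this sum and $T_k$ are both $\Theta(\log k)$. The same holds for $\sum_{i<k}\gamma_i$, because $c\hg_{i+1}\le\gamma_i\le\hg_i$ by Lemma \ref{avg}.

Given $t>0$, let $i\ge0$ be minimal with $\mu^{i+1}\he_k>t$. Then \eqref{tail} gives
\[
\Pb_k(j_k\ge1,\ \eps_k>t)=\Pb_k(j_k>i)\le C/t .
\]
Take $t=k\log^2k$. By P2, for all large $k$ either $\eps_k\le k\log^2k$, or $j_k=0$ and so $\be_{k+1}=\be_k$. This completes (i).

\emph{Stationarity.} By \eqref{small} and P1, $\sum\hg_k^2Y_k^4<\infty$, so $\hg_kY_k^2\to0$. By Lemma \ref{prune}, the sets $S_k$ are eventually nonincreasing, hence eventually constant, and all late steps are plain. By \eqref{desc}, \eqref{drift} and P1, $J(u_k)$ converges and
\begin{equation}\label{sum}
\sum_k\hg_k\|\nabla F(z_k)\|^2<\infty .
\end{equation}
By \eqref{bias}, \eqref{small} and P3, the series $\sum_k(\gamma_kG_k-\hg_k\nabla F(z_k))$ converges. Hence $\|u_i-u_k\|\le C(T_i-T_k)+o(1)$ as $k\to\infty$, uniformly in $i\ge k$.

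We conclude as in \cite{BT}. Suppose that $\|\nabla F(z_k)\|\ge2\delta>0$ for infinitely many $k$. By Lipschitz continuity, there is $t>0$ such that, for all large such $k$, we have $\|\nabla F(z_i)\|\ge\delta$ whenever $0\le T_i-T_k\le t$. Since $T_i\to\infty$, these indices contribute at least $\delta^2t$ to the tail of \eqref{sum}. This contradiction proves (ii).

\emph{The maximality condition.} The function $\cH_\eps$ is \eqref{HP} with $G$ replaced by its mean $\bar G$. Let $w_k$ be the corresponding maximizer \eqref{trial} at $(u_k,\eps_k)$. Since $u_{k+1}$ maximizes the sampled function, the difference in (iii) is, for large $k$, at most
\[
\ip{G-\bar G}{w_k-u_{k+1}}\le CY_k\hg_k^{1/2}\to0 .
\]
At an accumulation state $(S,\bar u)$ we have $\bar G_S=0$ by (ii). Therefore $\mathcal T_{\beta\gamma}(\bar u-\gamma\bar G)=\bar u$ for all small $\gamma$.
\end{proof}

The first statement in (iii) is the property that is assumed in the convergence theorem of \cite{HB}. For regression, the theorem needs no condition on the hyperparameters.

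\begin{corollary}\label{reg}
Consider regression with $M\ge2$ and arbitrary $u_0,\he_0,\mu,\eta,\omega$. Almost surely, (i)--(iii) hold for every infinite bounded run whose accumulation states are regular and, if stationary, have a kink.
\end{corollary}
\begin{proof}
By Proposition \ref{exist}(a), the accumulation states are admissible. So the run eventually stays in a member of a fixed countable compact exhaustion of the admissible set. It remains to show that $\he_k\to\infty$.

Thresholding moves a vector by at most $\sqrt{2d\beta/\he_0}$. Hence $\gamma_k\|G(u_k,B_k)\|$ is bounded along a bounded run. The entry of $G$ that belongs to the first output bias differs from $-\frac1M\sum_sy_1^s$ by a bounded amount. By A1, these label means are almost surely unbounded in $k$. Thus $\sup_k\eps_k=\infty$, and Lemma \ref{avg} applies.
\end{proof}

If $\beta=0$, the form of the test \eqref{test} enters only through Proposition \ref{reject}. Its proof applies unchanged to the Armijo test $f_B(u-\gamma G)\le f_B(u)-c_A\gamma\|G\|^2$ with $c_A\in(0,1)$. With $\omega=\lambda=0$, our results therefore also cover the stochastic line search with nonincreasing steps of \cite{V19}.

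Next, we remove the assumptions on the run. We call a compact set $K$ of admissible states a \emph{trap at level $b$} if there is $r>0$ with the following property: whenever $(S,u)\in K$, every state $(S',u')$ with $S'\subset S$, $\|u'-u\|\le r$ and $J(S',u')\le b$ lies in $K$.

\begin{theorem}\label{trap}
Let $K$ be a trap at level $b$, and let $a>0$. There is $C_a$ such that the following holds for every $u_0$, every $\he_0\ge C_a$ and every stopping time $\sigma$. On $\{\sigma<\infty,\ z_\sigma\in K,\ J(z_\sigma)\le b-a\}$, with conditional probability at least $1-C_a/\he_0$, the run stays in $K$ from time $\sigma$ on and satisfies (i)--(iii).
\end{theorem}
\begin{proof}
Take $C_a\ge\eps_K$, condition on $\cF_\sigma$, and let $\tau$ be the first exit time from $K$ after $\sigma$. By Theorem \ref{main}, it suffices to bound $\Pb(\tau<\infty)$. Summing \eqref{lyap} and using $\hg_k\le CV_k$, we find
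\begin{equation}\label{sq}
\E\sum_{\sigma\le k<\tau}\hg_k^2\le CV_\sigma\le C/\he_0 .
\end{equation}
By \eqref{tail}, the probability that some $D_k$ with $\sigma\le k<\tau$ occurs is at most $C/\he_0$.

Suppose that none occurs and that $\tau<\infty$. For large $C_a$, Lemma \ref{prune} shows that the last step has length at most $r$, does not enlarge $S$, and raises $J$ by at most $1$. The trap property then forces $\tilde J_\tau=J(z_\tau)>b$. By \eqref{desc} and \eqref{drift}, the increase $\tilde J_{k\wedge\tau}-\tilde J_\sigma$ is bounded by the sum of two terms: a martingale with conditional variances at most $C\hg_i^2$, and $C\sum_{\sigma\le i<\tau}\hg_i^2Y_i^4$. By \eqref{sq} and the inequalities of Doob and Markov, this sum reaches $a$ with probability at most $C(a^{-2}+a^{-1})/\he_0$.
\end{proof}

Let $u^*$ be a strict local minimizer of $J$ whose state is admissible. A closed ball of small radius $r$ around $u^*$ in $\R^S$ is then a trap, at any level strictly between $J(u^*)$ and the minimum of $J$ over $r\le\|u-u^*\|\le2r$. If $u^*$ is also an isolated stationary point, runs started nearby thus converge to $u^*$ with probability at least $1-C/\he_0$.

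A global statement is obtained for \emph{noisy} networks, in which the $l$th maximum $\max\{s,t\}$ is replaced by $\max\{s+\xi_l,t\}$. The $\xi_l$ are independent and uniform on an arbitrarily small interval $(-\delta,\delta)$. They are drawn with each sample, independently of it, and count as part of the input. We suppose that $x$ enters only through a first layer $Wx$, where $W$ is linear in a block of parameters that is used nowhere else. Let $J_{\rm aff}$ be the least value of $\E\phi(y,Ax+b)$ over all affine predictors.

\begin{corollary}\label{noisy}
Consider regression with a noisy network, connected $\cX$, $\lambda>0$ and $M\ge2$. For each $a>0$ there is $C_a$ such that, for every $u_0$ and every $\he_0\ge C_a$, almost surely
\[
\liminf_{k\to\infty}J(u_k)\ge J_{\rm aff}-a\qquad\text{or}\qquad\text{the run is bounded and satisfies (i)--(iii).}
\]
If $J(u_0)\le J_{\rm aff}-a$, the second alternative has probability at least $1-C_a/\he_0$.
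\end{corollary}
\begin{proof}
Every switching function of the $l$th maximum contains $\xi_l$ with coefficient $1$ and contains no later noise variable. Hence all states are regular, and all line searches end almost surely by \eqref{tail2}. Moreover, different maxima define different hyperplanes in $(x,\xi)$.

The set $K=\{z:J(z)\le J_{\rm aff}-a/2\}$ is compact, since $\lambda>0$. Suppose that some $z\in K$ has no kink. At a point that lies on exactly one of the hyperplanes, at most one maximum is tied. If none is, the network is affine nearby. If one is, the first two conditions for a kink hold, and so $A^+=A^-$ at all nearby points of the hyperplane. Scaling $W$ is a motion within $\R^S$ and has the same effect as scaling $x$. Differentiating along it gives $(D_x\cN^{\pi^+}-D_x\cN^{\pi^-})x=0$ at these points. Their $x$-components fill an open set, because the equation of the hyperplane involves $\xi_l$. Hence $D_x\cN$ does not jump there.

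The domain remains connected when the intersections of distinct hyperplanes are removed. Thus $D_x\cN$ is constant, and $\cN(u,x,\xi)=Ax+b(\xi)$. Jensen's inequality gives $J(z)\ge J_{\rm aff}$, a contradiction. By Proposition \ref{exist}(a), all states in $K$ are admissible, and $K$ is a trap at level $J_{\rm aff}-a/2$.

Theorem \ref{trap} now gives the last claim. For large $\he_0$, it also shows that each visit to $\{J\le J_{\rm aff}-a\}$ is followed by an exit from $K$ with conditional probability at most $1/2$. So, almost surely, a run with infinitely many such visits eventually stays in $K$.
\end{proof}

\section{The moving average and the rate of convergence}\label{s6}

For step sizes of order $1/k$, the rate of convergence depends on the constant factor. The moving average controls this factor through the quantity
\[
\Lambda(\mu,\omega)=\sum_{i\ge0}\mu^{-i}\log\frac{\omega+\mu^{i+1}}{\omega+\mu^i}.
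\]

\begin{theorem}\label{rate}
Let $K\subset\R^S$ be a compact set of admissible states. Suppose that $F\ge F^*$ on a neighbourhood of $K$ in $\R^S$, and that $\|\nabla F\|^2\ge2h(F-F^*)$ on $K$ for some $h>0$. Let $\kappa>0$ satisfy $\limsup_{\gamma\to0}\sup_{z\in K}\varrho(z,\gamma)/\gamma\le\kappa$. Then, almost surely on $\Omega_K$,
\[
F(u_k)-F^*\le k^{-\min\{1,\;2h/(\kappa\Lambda(\mu,\omega))\}+o(1)} .
\]
In particular, $F(u_k)-F^*\le k^{-1+o(1)}$ if $\omega$ is sufficiently large.
\end{theorem}
\begin{proof}
We use $k_0$, $\tau$ and $T_k$ from the proof of Theorem \ref{main}.

\emph{Late rejections are isolated.} By \eqref{tail}, \eqref{small} and P1, we have $\sum_k\hg_k\one_{\{j_k\ge1\}}<\infty$. By Lemma \ref{avg}, the sum of $\hg_k$ over all $k$ that follow a rejection by at most $\omega$ iterations is also finite. By \eqref{tail} and P2, only finitely many of these $k$ have $j_k\ge1$. So at every late rejection, the other $\omega$ values in the window equal $\he_k$. Thus, for all large $k$,
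\[
\log\he_{k+1}-\log\he_k=\psi(j_k),\qquad\psi(j)=\log\frac{\omega+\mu^j}{\omega+1}\le j\log\mu .
\]

\emph{A lower bound on the sums of step sizes.} By \eqref{tail2},
\[
\E_k\psi(j_k)=\sum_{i\ge0}\big(\psi(i+1)-\psi(i)\big)\Pb_k(j_k>i)\le(\kappa\Lambda+o(1))\hg_k ,
\]
and $\E_k\psi(j_k)^2\le C\hg_k$. We sum from $i$ to $k-1$, apply P3, and use $T_k=\Theta(\log k)$ and $\he_k=k^{1+o(1)}$. This gives
\begin{equation}\label{clock}
\log(k/i)\le\kappa\Lambda(T_k-T_i)+o(\log k),\qquad\text{uniformly in }k_0\le i\le k .
\end{equation}

\emph{Contraction.} Let $\Delta_k=(F(u_k)-F^*)\one_{\{k<\tau\}}$. Fix a compact neighbourhood $K'$ of $K$ on which $F\ge F^*$. For large $L$,
\[
F(w)\le F(u)+\ip{\nabla F(u)}{w-u}+\tfrac L2\|w-u\|^2\qquad(u\in K,\ w\in K'),
\]
and $u-\nabla F(u)/L\in K'$. Inserting this point gives $\|\nabla F\|^2\le2L(F-F^*)$ on $K$. Consequently, for $k<\tau$,
\[
\Delta_{k+1}\le\Delta_k-\gamma_k\ip{\nabla F(z_k)}{G_k}+\tfrac L2\gamma_k^2\|G_k\|^2 .
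\]
Indeed, the right-hand side is always nonnegative, and $u_{k+1}=u_k-\gamma_kG_k$ if $k+1<\tau$. By \eqref{drift}, for each $a\in(0,2h)$,
\[
\E_k\Delta_{k+1}\le(1-a\hg_k)\Delta_k+C_a\hg_k^2 .
\]
Let $0<\vartheta<\min\{1,a/(\kappa\Lambda)\}$, and define
\[
W_k=\min_{k_0\le i\le k}i^\vartheta e^{a(T_k-T_i)} .
\]
Then $W_{k+1}$ is $\cF_k$-measurable, and it is at most $e^{a\hg_k}W_k$ and at most $(k+1)^\vartheta$. Hence
\[
\E_k[W_{k+1}\Delta_{k+1}]\le W_k\Delta_k+C_a(k+1)^\vartheta\hg_k^2 .
\]
By \eqref{small} and P1, $W_k\Delta_k$ is bounded. By \eqref{clock}, $W_k\ge k^{\vartheta-o(1)}$. Letting $a$ and $\vartheta$ increase to their upper limits along sequences proves the estimate.

Finally, $\kappa$ can be chosen finite by Proposition \ref{reject}(a), and it does not depend on $\mu$ or $\omega$. As $\omega\to\infty$,
\[
\Lambda(\mu,\omega)\le\sum_{i\ge0}\min\Big\{\frac{\mu-1}{\omega+1},\ \mu^{-i}\log\mu\Big\}=O\Big(\frac{\log\omega}\omega\Big).\qedhere
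\]
\end{proof}

The exponent $1$ is that of the parametric statistical rate. Without averaging, $\Lambda(\mu,0)=\mu\log\mu/(\mu-1)>1$. Thus no choice of $\mu$ makes $\Lambda$ small, whereas a long window does. We do not claim that the exponent $2h/(\kappa\Lambda)$ is attained when it is below $1$.

\section{Failure of convergence for smooth networks}\label{s7}

We now show that the kinks are needed. In this section, $\cN$ is of class $C^2$ on $\R^d\times\R^n$, as for $\tanh$ or Softplus networks with average pooling. We call the index $i$ \emph{effective} at $u$ if both of the following hold:
\begin{itemize}
\item $u_i\ne0$ or $\beta=0$;
\item for some $x\in\cX$, the vector $\partial_{u_i}\cN(u,x)$ is nonzero (regression) or has two unequal entries (classification).
\end{itemize}

\begin{theorem}\label{smooth}
Let A1--A2 hold. In regression, suppose also that the label is a bounded function of $x$ plus independent nondegenerate Gaussian noise. Then, for all $M$, $u_0$ and hyperparameters, the sequence $(u_k)$ almost surely does not converge to a point with an effective index. If $\beta=0$ and the outputs have trainable biases, it almost surely does not converge at all.
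\end{theorem}
\begin{proof}
By countability, we may fix an index $i$, a closed ball $U$ of parameters and a closed ball of inputs on which the conditions for effectiveness hold uniformly. It suffices to show that, almost surely, the steps do not tend to zero if $u_k\in U$ for all large $k$. Let $L_k=1$ in classification and $L_k=\sqrt{\log k}$ in regression. Then $\max_{l\le k}Y_l=O(L_k)$.

Let $u\in U$ and $\eps\ge C_1Y$ with $C_1$ large. The trial point is within distance $1$ of $u$, where $\nabla f_B$ has Lipschitz constant at most $CY$. From $\cH^B_\eps(w;u)\ge\cH^B_\eps(u;u)$ we get
\[
J_B(w)-J_B(u)\le\tfrac12(CY-\eps)\|w-u\|^2 ,
\]
so the trial is accepted. Hence $\eps_k\le\max\{\be_k,\mu C_1Y_k\}$ for large $k$, and $\eps_k=O(L_k)$.

On the other hand, for $u_k\in U$, the $i$th entry of $G(u_k,B_k)$ has modulus at least $cL_k$ with conditional probability at least $c/k$. To see this, condition on the inputs, with $x^1$ in the chosen ball, and on all labels but the first. In classification, the entry then takes two values at distance at least $c$, each with probability at least $c$. In regression, it is Gaussian with variance at least $c$.

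By P2, this event occurs infinitely often. Since $u_{k+1}\in U$, the $i$th entry is not changed by thresholding. At these iterations it therefore moves by at least $c\gamma_kL_k$, which is bounded away from zero. For the last claim, note that an output bias is always effective when $\beta=0$.
\end{proof}

The same argument shows that the density assumption cannot be dropped for ReLU networks. Consider a finite dataset and a minimizer near which all sample losses are smooth. Along a run converging to it, $\eps_k$ would be bounded, while every batch is drawn infinitely often. So the minimizer is almost surely not the limit, unless all mini-batch gradients vanish on its support.

\section*{Conclusion}

The bSQH algorithm was analysed with fixed mini-batches, $L^0$-based regularization and piecewise affine CNNs. For inputs with a density, the rejections caused by kinks were shown to generate Robbins--Monro step sizes. This gives convergence to stationarity with logarithmically many rejected trials and, under a Polyak--\L{}ojasiewicz inequality and with a long moving average, the rate $k^{-1+o(1)}$. For smooth networks, convergence fails.

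The results are asymptotic. Reversing batches may be rare in a large network, so the annealing may set in late, and the batch size required in classification was not quantified. Batch normalization and runs that accumulate at inadmissible states are not covered.

\end{document}
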